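# The high-accuracy complexity of regularized bilevel pseudomonotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularization of a bilevel variational inequality leads to a variational inequality for $M+\alpha F$. We consider this problem when $M$ is Lipschitz continuous and pseudomonotone on a real Hilbert space, $F$ is Lipschitz continuous and strongly monotone, and the lower-level problem is solvable. The sum need not be pseudomonotone and may have no Minty solution. Let $\kappa$ be the condition number of the problem. Given $\kappa$ and bounds on the scale of the data, a deterministic algorithm in exact real arithmetic reaches normalized residual $\varepsilon$ with $O(\kappa\log^2(1/\varepsilon))+\kappa^{c}\log(1/\varepsilon)$ operator evaluations in any dimension, where $c$ is an absolute constant. Conversely, if $\kappa$ exceeds an absolute constant and $\varepsilon\le\kappa^{-6}$, every deterministic algorithm needs $\Omega(\kappa\log^2(1/\varepsilon))$ evaluations in sufficiently high dimension. For such $\kappa$, the dimension-free complexity is therefore $\Theta(\kappa\log^2(1/\varepsilon))$ once $\log(1/\varepsilon)\ge\kappa^c$.

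## 1. INTRODUCTION

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$. For $M:\mathcal H\to\mathcal H$, let $\mathrm{VI}(C,M)$ be the set of $x\in C$ with $\langle Mx,y-x\rangle\ge0$ for all $y\in C$. The bilevel variational inequality problem is
$$\text{find } x^*\in \mathrm{VI}(\mathrm{VI}(C,M),F).\tag{BVIP}$$
Here $M$ is pseudomonotone and $L_M$-Lipschitz on $\mathcal H$, $F$ is $\zeta_F$-strongly monotone and $L_F$-Lipschitz on $\mathcal H$, and $\mathrm{VI}(C,M)\ne\emptyset$. The classical approach replaces the two levels by the regularized problem
$$\text{find } x\in \mathrm{VI}(C,M+\alpha F),\qquad \alpha>0.\tag{RVIP}$$
Tikhonov and proximal subproblems are special cases. We determine how many operator evaluations are needed to solve (RVIP) to high accuracy, in terms of $\kappa=\max\{L_M,\alpha L_F\}/(\alpha\zeta_F)$.

The algorithms of [1], which are our starting point, alternate a subgradient extragradient step for $M$ with a vanishing step along $-F$. They converge strongly to $x^*$, but they come with no rate and do not solve (RVIP) for any fixed $\alpha$. Recent complexity results for regularization methods [2, 3] concern monotone $M$. In that case (RVIP) is strongly monotone, and its complexity is $\Theta(\kappa\log(1/\varepsilon))$ [4, 5].

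For pseudomonotone $M$, the difficulty is that regularization destroys pseudomonotonicity and uniqueness [6, 7]. For example, take $C=[-1,1]$, $Fx=x-2$ and $Mx=\max\{2-3x/2,1/2\}$. Then $M$ is positive, hence pseudomonotone, while $(M+F)x=-x/2$ on $C$. This problem has three solutions. It has no Minty solution, that is, no $p\in C$ with $\langle(M+F)y,y-p\rangle\ge0$ on $C$. The cutting-plane methods of [8, 9] have polylogarithmic dependence on $1/\varepsilon$, but they rely on Minty-type conditions and their cost depends on the dimension.

We prove two results, with the normalization given in Sect. 3.

* Problem (RVIP) can be solved to residual $\varepsilon$ with $O(\kappa\log^2(1/\varepsilon))+\kappa^c\log(1/\varepsilon)$ evaluations (Theorem 3.1). No weak continuity, error bound or Minty solution of the sum is assumed, and $M$ may have zeros.
* For large $\kappa$, $\varepsilon\le\kappa^{-6}$ and sufficiently high dimension, every deterministic method needs $\Omega(\kappa\log^2(1/\varepsilon))$ evaluations (Theorem 3.2).

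Thus, as $k\to\infty$, the best dimension-free deterministic guarantee for the residual after $k$ evaluations is $\exp(-\Theta(\sqrt{k/\kappa}))$. In particular, a uniform linear rate is impossible. The exponent $c$ in our proof is very large, so the algorithm is intended as a complexity result rather than as a practical method.

The algorithm searches among the points at which the two operators are opposed. The main tool is an iteration that converges to such points although $M$ is not monotone (Lemma 3.2). Bisection over its trajectories reduces the problem to a scalar equation, and each evaluation of that equation is a strongly monotone problem.

Section 2 collects preliminaries. Section 3 contains the algorithm, its analysis and the lower bound. Section 4 gives two applications, and Sect. 5 concludes.

## 2. PRELIMINARIES

We write $B(a,r)$ for a closed ball, $P_C$ for the metric projection, $N_C$ for the normal cone, and $[t]_+=\max\{t,0\}$. The operator $M$ is *pseudomonotone* if
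$$\langle Mx,y-x\rangle\ge0\ \Longrightarrow\ \langle My,y-x\rangle\ge0\qquad(x,y\in\mathcal H).$$
For nonzero vectors,
$$\big\|v/\|v\|-w/\|w\|\big\|\le2\|v-w\|/\|v\|.\tag{2.1}$$

**Lemma 2.1** (see [10]). *Let $M$ be continuous and pseudomonotone on a nonempty closed convex set $K$. Then $\mathrm{VI}(K,M)=\{x\in K:\langle My,y-x\rangle\ge0\ \forall y\in K\}$. This set is closed and convex, and it is nonempty if $K$ is bounded. If $M$ is Lipschitz and strongly monotone on $K$, it is a singleton.*

The next lemma is a local form of Tseng's estimate [4].

**Lemma 2.2.** *Let $E$ be $2$-Lipschitz, $Q$ maximal monotone, $0\in Ey^*+Qy^*$, and $0<\zeta\le1$. Suppose that $\langle Ey+b,y-y^*\rangle\ge\frac\zeta2\|y-y^*\|^2$ whenever $b\in Qy$ and $\|y-y^*\|\le2R$. For $v\in B(y^*,R)$, put*
$$y=(I+Q/4)^{-1}(v-Ev/4),\qquad v^+=y-(Ey-Ev)/4.$$
*Then $\|y-y^*\|\le\frac32\|v-y^*\|$, $4(v-v^+)\in Ey+Qy$, and $\|v^+-y^*\|^2\le(1-\zeta/8)\|v-y^*\|^2$.*

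*Proof.* The first claim follows from nonexpansiveness of the resolvent, and the second from its definition. Hence
$$\begin{aligned}\|v^+-y^*\|^2-\|v-y^*\|^2&=\|v^+-y\|^2-\|v-y\|^2-2\langle v-v^+,y-y^*\rangle\\&\le-\tfrac34\|v-y\|^2-\tfrac\zeta4\|y-y^*\|^2\le-\tfrac\zeta8\|v-y^*\|^2.\qquad\square\end{aligned}$$

## 3. MAIN RESULTS

We absorb $\alpha$ into $F$ and impose the following conditions.

**(C1)** $C$ is closed and convex, $0\in C$, and $\mathrm{VI}(C,M)$ contains a point $x^\dagger$ with $\|x^\dagger\|\le1$.

**(C2)** $M$ is pseudomonotone and $1$-Lipschitz on $\mathcal H$, and $\|M0\|\le1$.

**(C3)** $F$ is $\zeta$-strongly monotone and $1$-Lipschitz on $\mathcal H$, $\|F0\|\le1$, and $\kappa=1/\zeta\ge2$.

For $0<\varepsilon\le1/2$, an *$\varepsilon$-solution* is a point $y\in C$ with
$$\operatorname{res}(y):=\operatorname{dist}(0,My+Fy+N_C(y))\le\varepsilon.$$

**Remark 3.1.** The numerical bounds are only a normalization. In (RVIP), choose $x_0\in C$ and put $L=\max\{L_M,\alpha L_F\}$. Let $D>0$ bound $\operatorname{dist}(x_0,\mathrm{VI}(C,M))$, $\|Mx_0\|/L$ and $\alpha\|Fx_0\|/L$. Substitute $x_0+Dx$ for $x$, and divide both operators by $LD$. An $\varepsilon$-solution then has residual at most $\varepsilon LD$ in the original problem.

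We fix $\sigma=\kappa^{-c_0}$, where $c_0$ is a sufficiently large absolute constant. The notation $X\lesssim Y$ means $X\le\kappa^cY$ for an absolute constant $c$ **that does not depend on $c_0$**. Similarly, $O_\kappa(Y)$ denotes a quantity of absolute value $\lesssim Y$. Thus $X\lesssim\sigma^s$ implies $X\le\sigma^{s'}$ for fixed $s'<s$. We use only finitely many implications of this kind.

We begin with a reduction. Lemma 2.2, with $E=F$ and $Q=N_C$, gives $y\in C$ and $e\in Fy+N_C(y)$ with $\|e\|\le\varepsilon/2$ after $O(\kappa\log(\kappa/\varepsilon))$ evaluations. Strong monotonicity gives $\|y\|\le5\kappa/4$. Replace $F$ by $F-e$ and $\varepsilon$ by $\varepsilon/2$, and move the origin to $y$. In Sects. 3.1–3.4 we may therefore assume
$$0\in C,\qquad -F0\in N_C(0),\qquad \|x^\dagger\|\le2\kappa,\qquad \varepsilon<\|M0\|\le2\kappa.\tag{3.1}$$
Indeed, if $\|M0\|\le\varepsilon$, then $0$ is already an $\varepsilon$-solution.

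Define
$$\lambda=12000\kappa^4,\qquad Jx=P_C(x-F0/\lambda),\qquad Ax=Fx-F0+\lambda(x-Jx).$$
The operator $A$ is $\zeta$-strongly monotone and $2\lambda$-Lipschitz, and
$$A0=0,\qquad Ax-Fx\in N_C(Jx),\qquad\lambda\|x-Jx\|\le\|Ax\|+\|x\|.\tag{3.2}$$

### 3.1. A local scalar equation

If $Mx\ne0$, write $m=\|Mx\|$, $u=Mx/m$ and $\beta=m-\|Ax\|$. Put $\theta=1/(400\kappa^2)$ and
$$U=\big\{x:\ Mx\ne0,\ \ \|Ax\|\le3m,\ \ \big\|Ax+\|Ax\|u\big\|\le\theta m\big\}.$$

**Lemma 3.1.** *There is a function $h:U\to\mathbb R$ with the following properties.*

(i) *$|h(x)-\beta|\le m/20$.*

(ii) *On every segment in $U$, $h$ is Lipschitz with constant $\lesssim1$.*

(iii) *If $m\lesssim1$, then $O(\kappa\log(\kappa/\varepsilon))$ evaluations either produce an $\varepsilon$-solution or determine the sign of $h(x)\neq0$. The former happens whenever $|h(x)|\le\varepsilon/4$.*

*Proof.* Put $\varrho=m/(16\kappa)$. Let $y,y+d\in B(x,\varrho)$, and set $n=My/\|My\|$, $t=\langle n,d\rangle$ and $d'=d-tn$. Since $\langle My,d'\rangle=0$, pseudomonotonicity gives $\langle M(y+d')-My,d'\rangle\ge0$. By Lipschitz continuity and (2.1),
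$$\langle M(y+d)-My,d\rangle\ge-2|t|\|d\|\ge-2|\langle u,d\rangle|\|d\|-\tfrac\zeta4\|d\|^2\ge-4\kappa\langle u,d\rangle^2-\tfrac\zeta2\|d\|^2.$$
Consequently,
$$E_xy=My+Fy+(4\kappa\langle u,y-x\rangle-\beta)u$$
is $\zeta/2$-strongly monotone on $B(x,\varrho)$.

Since $\|x\|\le\kappa\|Ax\|\le3\kappa m$, (3.2) gives $\|x-Jx\|\le\theta m/(5\kappa)$. Also $\|Mx+Ax-\beta u\|\le\theta m$. Hence $E_x(Jx)+N_C(Jx)$ contains a vector of norm at most $\theta m+(2+4\kappa)\|x-Jx\|\le2\theta m$.

Let $y(x)$ be the point of $\mathrm{VI}(C\cap B(x,\varrho),E_x)$. Strong monotonicity gives $\|y(x)-Jx\|\le4\kappa\theta m$, so $\|y(x)-x\|\le\varrho/5$. The ball constraint is therefore inactive. Define
$$h(x)=\beta-4\kappa\langle u,y(x)-x\rangle.$$
Then (i) holds, and $h(x)u\in(M+F+N_C)(y(x))$.

If $x'\in U$ and $\|x'-x\|\le\varrho/2$, then $y(x')\in B(x,\varrho)$. By (2.1),
$$\|y(x)-y(x')\|\le2\kappa\|E_xy(x')-E_{x'}y(x')\|\lesssim\|x-x'\|.$$
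This implies (ii).

For (iii), iterate Lemma 2.2 from $v=x$, with $R=2\varrho/5$, $E=M+F$ and $Q=N_C+E_x-E$. The resolvent value is $y=P_C(v-Ev/4+su/4)$, where $s$ solves
$$s+4\kappa\langle u,P_C(v-Ev/4+su/4)-x\rangle=\beta.$$
The left side is strictly increasing, and the root lies in $[-3m,3m]$. Find it by bisection to accuracy $\kappa^{-20}\min\{\varepsilon,m\}$. This takes $O(\log(\kappa/\varepsilon))$ projections and no evaluations.

An exact step contracts the distance to $y(x)$ by $1-\zeta/16$. The errors therefore accumulate by a factor of at most $16\kappa$, and $v$ stays in $B(y(x),R)$. After $O(\kappa\log(\kappa/\varepsilon))$ steps, the computed values satisfy $|s-h(x)|\le\varepsilon/4$ and $6\|v-y\|\le\varepsilon/4$. The definition of $y$ gives $\operatorname{res}(y)\le|s|+6\|v-y\|$. If $|s|\le\varepsilon/2$, return $y$. Otherwise $h(x)$ has the sign of $s$. $\square$

### 3.2. Variational inequalities on balls

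We now work at a *scale* $r$ with $r_0:=\|M0\|/(8\lambda)\le r\lesssim1$. This means that $x$ stands for the point $rx$, and that $M$ is replaced by $M(r\,\cdot)/r$, and likewise for $A$ and $J$. Lipschitz and monotonicity constants, membership in $U$, and the sign of $h$ are unchanged. At every scale, $\|M0\|\le8\lambda$.

Let $S=M^{-1}(0)=\mathrm{VI}(\mathcal H,M)$, with $\operatorname{dist}(\cdot,S)=\infty$ if $S$ is empty. Put
$$\mathcal G=\{(x,\tau Mx):x\notin S,\ \tau\ge0\}\cup\{(x,w):x\in S,\ w\in N_S(x)\}.$$
Pseudomonotonicity gives, for $(x,w),(x',w')\in\mathcal G$ and $p\in S$,
$$\min\{\langle w,x'-x\rangle,\langle w',x-x'\rangle\}\le0,\qquad\langle w,p-x\rangle\le0.\tag{3.3}$$

A *state* is a pair $\omega=(a,\rho)\in\mathcal H\times[0,\infty)$, and distances between states are measured in the norm $\|a\|+|\rho|$. A state is *admissible* if $\sqrt{2\rho}\le\operatorname{dist}(a,S)$.

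The next lemma parametrizes $\mathcal G$ by admissible states, in the spirit of Minty [11]. For gradients of convex functions, $T$ is the ball-proximal map of [12].

**Lemma 3.2.** (i) *For $0\le R\le\operatorname{dist}(a,S)$, there is a unique $x=T(a,R)$ with $(x,a-x)\in\mathcal G$ and $\|a-x\|=R$. For admissible $\omega$, write $x(\omega)=T(a,\sqrt{2\rho})$ and $w(\omega)=a-x(\omega)$. Every pair in $\mathcal G$ arises in this way.*

(ii) *Let $\omega=(a,\rho)$ and $\omega'=(a+d,\rho')$ be admissible. Put $w=w(\omega)$, $e=x(\omega')-x(\omega)$ and $\eta=\rho'-\rho-\langle w,d\rangle$. Then $\|e\|\le\|d\|+\sqrt{2|\eta|}$.*

(iii) *If $\omega$ is admissible and $d\in\mathcal H$, then $\omega'=(a+d,[\rho+\langle w,d\rangle]_+)$ is admissible. Moreover, $\|e\|\le\|d\|$ and $|\langle w,e\rangle|\le2\|d\|^2$.*

*Proof.* If $R=\operatorname{dist}(a,S)$, take $x=P_Sa$. Otherwise take $x\in\mathrm{VI}(B(a,R),M)$. Then $Mx\ne0$, so $a-x=RMx/\|Mx\|$.

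For any two pairs associated with $\omega$ and $\omega'$, we have $w'=w+d-e$. Expanding $\|w'\|^2$ gives
$$\langle w,e\rangle=\tfrac12\|e-d\|^2-\eta,\qquad-\langle w',e\rangle=\tfrac12(\|e\|^2-\|d\|^2)+\eta.\tag{3.4}$$
By (3.3), one of these numbers is nonpositive. This proves (ii) and uniqueness.

If $(x,w)\in\mathcal G$, $a=x+w$ and $p\in S$, then (3.3) gives
$$\|a+d-p\|^2\ge\|w\|^2+2\langle w,d+x-p\rangle\ge\|w\|^2+2\langle w,d\rangle.$$
This proves admissibility in (iii). With $d=0$, it proves the last claim of (i).

If $\rho+\langle w,d\rangle\ge0$, then $\eta=0$, and (iii) follows from (ii) and (3.4). Otherwise $w'=0$ and $e=w+d$, so $\|e\|^2=2(\rho+\langle w,d\rangle)+\|d\|^2\le\|d\|^2$. Then $\|w\|\le2\|d\|$, which completes the proof. $\square$

In particular, if two admissible states are at distance at most $\delta\le1$, and one of them has $\|w\|\le1$, then
$$\|x-x'\|\le3\sqrt\delta,\qquad\|w-w'\|\le4\sqrt\delta.\tag{3.5}$$

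The direction of $M$ can vary arbitrarily fast where $M$ is small. We can nevertheless compute $T$, unless we find a point of the closed convex set
$$Z=\{z:\ \langle My,z-y\rangle\le\sigma\text{ for all }y\in B(0,1/\sigma)\}\supset S.$$
Taking $y=z-Mz/2$ shows that
$$\|Mz\|\le2\sqrt\sigma\qquad(z\in Z,\ \|z\|\lesssim1).\tag{3.6}$$
The next proof combines Haugazeau's method [13] with online gradient descent on a small ball, a device used in [14].

**Lemma 3.3.** *Let $\|a\|+R\le1/\sigma$. With $\sigma^{-O(1)}$ evaluations, a deterministic procedure either returns a point of $Z\cap B(a,R+\sigma^3)$, or establishes $R\le\operatorname{dist}(a,S)$ and returns a point within $\sigma^{100}$ of $T(a,R)$.*

*Proof.* Put $s=\sigma^{210}$, $n=\lceil4/s^2\rceil$, $R'=\min\{R+s,\operatorname{dist}(a,S)\}$ and $p=T(a,R')$. Either $p\in S$ or $p\in\mathrm{VI}(B(a,R+s),M)$. In both cases, $\langle My,p-y\rangle\le0$ for all $y\in B(a,R+s)$.

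Given $z\in B(a,R)$, compute
$$y_1=z,\qquad u_j=My_j/\|My_j\|,\qquad y_{j+1}=P_{B(z,s)}(y_j-su_j/\sqrt n)\qquad(j\le n).$$
If some $My_j=0$, return $y_j$. Otherwise let $\bar u$ be the mean of the $u_j$. Telescoping $\|y_j-y\|^2$ gives
$$\frac1n\sum_j\langle u_j,y_j-y\rangle\le\frac s{\sqrt n}\le\frac{s^2}2\qquad(y\in B(z,s)).$$
Suppose that $\|\bar u\|\ge s$, and let $\nu=\bar u/\|\bar u\|$. Taking $y=z-s\nu$ and using $\langle u_j,p-y_j\rangle\le0$, we obtain
$$\langle\nu,p-z\rangle\le-s/2.\tag{3.7}$$

If $\|\bar u\|<s$, return $z$. To see that $z\in Z$, suppose that $\langle My,z-y\rangle>\sigma$ for some $\|y\|\le1/\sigma$. For $y'=y+\sigma^3u_j$, we have $\langle My',y_j-y'\rangle\ge\sigma-O(\sigma^2)>0$. Pseudomonotonicity gives $\langle u_j,y_j-y\rangle\ge\sigma^3$. Averaging yields $\sigma^3\le s+2s/\sigma$, a contradiction.

Now start from $z=a$. While $\|z-a\|<R$, obtain $\nu$ as above and replace $z$ by the projection of $a$ onto
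$$\{y:\ \langle\nu,y-z\rangle\le-s/2,\ \ \langle a-z,y-z\rangle\le0\}.$$
By (3.7) and induction, this set contains $p$. Each round increases $\|z-a\|^2$ by at least $s^2/4$, so there are at most $1+4R^2/s^2$ rounds. At termination,
$$\|p-z\|^2\le\|p-a\|^2-\|z-a\|^2\le R'^2-R^2.$$
Hence $R\le R'\le\operatorname{dist}(a,S)$. Lemma 3.2(ii) now gives $\|z-T(a,R)\|\le2\sqrt{R'^2-R^2}\le\sigma^{100}$. $\square$

### 3.3. Bisection over trajectories

Call a pair $(x,g)$ *aligned* if there is $(x^\circ,w)\in\mathcal G$ with $\|x-x^\circ\|\le\sigma^{10}$ and $\|g+w\|\le\sigma$.

Let $K=B(o,R)$ be a ball with $0\in K$ and $R\lesssim1$. Define
$$\Lambda=\sigma^{-3},\qquad\Phi=\tfrac\Lambda2\operatorname{dist}(\cdot,K)^2,\qquad G=A+\nabla\Phi,\qquad\gamma=\frac{\zeta}{4\Lambda^2},\qquad N=\lceil\sigma^{-7}\rceil.$$
The operator $G$ is $\zeta$-strongly monotone and $2\Lambda$-Lipschitz, and $G=A$ on $K$. Thus $f=I-\gamma G$ is a contraction with constant $q=1-\gamma\zeta/2$. For admissible $\omega=(a,\rho)$, with $x=x(\omega)$ and $w=w(\omega)$, put
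$$d(\omega)=f(x)-a=-w-\gamma Gx,\qquad\Psi(\omega)=\big(f(x),[\rho+\langle w,d(\omega)\rangle]_+\big).$$

Provided that $R+\sigma\le\operatorname{dist}(o,S)$, define
$$x^0(t)=\begin{cases}(1+t)T(o,R),&-1\le t\le0,\\T(o,R+t\sigma),&0\le t\le1,\end{cases}\qquad w^0(t)=-\gamma\nabla\Phi(x^0(t)).$$
The vector $w^0(t)$ is zero for $t\le0$, and is a positive multiple of $o-x^0(t)$ for $t>0$. Hence $(x^0(t),w^0(t))\in\mathcal G$. Let $\omega^0(t)$ be the corresponding state. Then $d(\omega^0(t))=-\gamma Ax^0(t)$ and $\Phi(x^0(t))\le1/(2\sigma)$.

A tilde indicates that $T$ has been replaced by the output of Lemma 3.3. A *labeling* is a deterministic rule $\ell$ assigning $+$ or $-$ to each $x$ for which $\operatorname{dist}(x,K)\le2\sigma$ and $(x,Gx)$ is aligned. We require that
$$\ell(x)=+\ \text{ if }\|x\|\le\sigma,\qquad\ell(x)=-\ \text{ if }\operatorname{dist}(x,K)\ge\sigma/2.\tag{3.8}$$
Write $\ell_k(\omega)=\ell(\tilde x(\tilde\Psi^{N-k}\omega))$.

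---

**Algorithm 3.1**

**Initialization:** Apply Lemma 3.3 to $(o,R+\sigma)$. Here and below, stop as soon as that lemma returns a point of $Z$.

*Step 1.* Bisect $[-1,1]$ to find $t,t'$ with $|t-t'|\le\sigma^{100}$ such that $\omega=\tilde\omega^0(t)$ and $\omega'=\tilde\omega^0(t')$ satisfy $\ell_0(\omega)=+$ and $\ell_0(\omega')=-$. Set $k=0$.

*Step 2.* Bisect the segment $[\omega,\omega']$ until its length is at most $\sigma^{100}$, keeping $\ell_k(\omega)=+$ and $\ell_k(\omega')=-$.

*Step 3.* If $k=N$, return $\tilde x(\omega)$ and $\tilde x(\omega')$. Otherwise apply $\tilde\Psi$ to both states, increase $k$ by one, and go to Step 2.

---

The repeated bisection follows the idea of edge tracking [15]. To analyze it, put $\delta=\sigma^{40}$. A *chain from $t$* is a sequence of states $\omega_0,\dots,\omega_k$, with $k\le N$, such that:

* all states except possibly the last are admissible;
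* $\omega_0$ is within $\delta$ of $\omega^0(t)$;
* each $\omega_{j+1}$ is within $\delta$ of $\Psi(\omega_j)$.

**Lemma 3.4.** *For every admissible state $\omega_j$ of a chain from $t$, the vectors $x_j=x(\omega_j)$, $w_j=w(\omega_j)$ and $d_j=d(\omega_j)$ satisfy*
$$\|d_j\|\lesssim\gamma q^j+\sigma^{14},\qquad\|x_j-x^0(t)\|\lesssim\|Ax^0(t)\|+\sigma^7,\qquad|\Phi(x_j)-\Phi(x^0(t))|\lesssim1.$$
*Moreover, $\operatorname{dist}(x_j,K)\le\sqrt2\,\sigma$ and $\|w_j\|\le\sigma^3$.*

*Proof.* We use induction on $j$. The case $j=0$ follows from (3.5). For $i<j$, put $x'=x(\Psi\omega_i)$ and $e=x'-x_i$. Lemma 3.2(iii) gives $\|e\|\le\|d_i\|$. Also $d(\Psi\omega_i)=f(x')-f(x_i)$ and $\|w(\Psi\omega_i)\|\le\|w_i\|+2\|d_i\|\le1$. By (3.5),
$$\|d_{i+1}\|\le q\|d_i\|+4\sigma^{20},\qquad\|x_{i+1}-x_i\|\le\|d_i\|+3\sigma^{20}.$$
Therefore $\|d_i\|\le\gamma\|Ax^0(t)\|q^i+32\kappa^2\sigma^{14}$ for $i\le j$. Summation gives $\sum_{i\le j}\|d_i\|\lesssim\|Ax^0(t)\|+\sigma^7$, and the first two estimates follow.

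We have $\gamma\nabla\Phi(x_i)=-w_i-d_i-\gamma Ax_i$. Since $|\langle w_i,e\rangle|\le2\|d_i\|^2$ and $\|d_i\|\lesssim\gamma$,
$$|\Phi(x')-\Phi(x_i)|\le|\langle\nabla\Phi(x_i),e\rangle|+\tfrac\Lambda2\|e\|^2\le\frac4\gamma\|d_i\|^2+\|Ax_i\|\|d_i\|\lesssim\|d_i\|.$$
Furthermore, $|\Phi(x_{i+1})-\Phi(x')|\le3\sigma^{17}$. Summation proves the third estimate, with a constant independent of $j$.

It follows that $\Phi(x_j)\le1/\sigma$, which is the distance bound. Finally, $\|w_j\|\le\|d_j\|+\gamma\|Gx_j\|\lesssim\sigma^4$. $\square$

**Lemma 3.5.** *Algorithm 3.1 uses $\sigma^{-O(1)}$ evaluations and labels. It returns either $z\in Z$ with $\operatorname{dist}(z,K)\le2\sigma$, or points $x,x'$ in the domain of $\ell$ with*
$$\ell(x)=+,\qquad\ell(x')=-,\qquad\|x-x'\|\le\sigma^{10}.$$

*Proof.* A chain with admissible last state and $k<N$ can be extended by applying $\tilde\Psi$, whose error is $O(\sigma^{100})$. By Lemma 3.4, the ball $B(a,\sqrt{2\rho}+\sigma^3)$ of any state of a chain lies within distance $\sqrt2\,\sigma+O(\sigma^3)$ of $K$. This includes the last state, since it is within $\delta$ of the exact successor of the preceding state, or of $\omega^0(t)$. Thus any point of $Z$ found along a chain is within $2\sigma$ of $K$. The same is true for the calls with center $o$.

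At the end of a successful run, $(x_N,w_N/\gamma)\in\mathcal G$ and
$$\|Gx_N+w_N/\gamma\|=\|d_N\|/\gamma\lesssim q^N+\sigma^8\lesssim\sigma^8.$$
Hence $\tilde x_N$ is in the domain of $\ell$. For $t=-1$ we have $x^0(t)=0$, so $\|\tilde x_N\|\le\sigma$. For $t=1$ we have $\Phi(x_N)\ge1/(4\sigma)$, so $\operatorname{dist}(\tilde x_N,K)\ge\sigma/2$. By (3.8), the bisection in Step 1 can begin.

Lemma 3.2(ii) gives $\|\omega^0(t)-\omega^0(t')\|\lesssim|t-t'|^{1/2}$. The segment produced by Step 1 therefore lies within $\delta$ of $\omega^0(t)$, and each of its points starts a chain.

Suppose that every point of the segment in round $k$ is the $k$th state of a chain. After Step 2, both endpoints are admissible, since their labels have been computed. By (3.5), their images under $\tilde\Psi$ lie within $O(\sigma^{50})\le\delta$ of $\Psi(\omega)$. So does the segment joining these images. The property thus passes to round $k+1$. The labels remain opposite because $\ell_{k+1}(\tilde\Psi\omega)=\ell_k(\omega)$.

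At $k=N$, (3.5) gives the required distance. There are $O(N\log(1/\sigma))$ runs, each with at most $N+1$ calls to Lemma 3.3. $\square$

### 3.4. The algorithm and its complexity

Let $(x,Ax)$ be aligned, with $\sigma^{1/4}\le\|x\|\lesssim1$. If $\|Ax\|>2\|Mx\|$, call $x$ *negative*. Otherwise $m\ge\|x\|/(2\kappa)$, so the point $x^\circ$ in the definition of alignment is outside $S$. By (2.1),
$$\|Ax\|\le2m,\qquad\big\|Ax+\|Ax\|u\big\|\le3\sigma.\tag{3.9}$$
Thus $x\in U$, and we call $x$ *positive* or *negative* according to the sign of $h(x)$. This sign is computed by Lemma 3.1(iii). Whenever that lemma produces an $\varepsilon$-solution, the whole computation stops.

A *bracket* consists of a positive point and a negative point at distance $\lesssim\sqrt\sigma$.

**Lemma 3.6.** *From a bracket, one obtains an $\varepsilon$-solution with $O(\kappa\log^2(\kappa/\varepsilon))$ evaluations.*

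*Proof.* The positive endpoint satisfies (3.9) and $m\gtrsim\sigma^{1/4}$. By Lipschitz continuity and (2.1), the whole segment lies in $U$. At the negative endpoint $h<0$, either by definition or because $\beta<-m$ and Lemma 3.1(i) applies. Bisect according to the sign of $h$. By Lemma 3.1(ii), after $O(\log(\kappa/\varepsilon))$ bisections we have $|h|\le\varepsilon/4$ in the original units. Lemma 3.1(iii) completes the proof. $\square$

For $p\in\mathcal H$, put
$$\psi_p(x)=\langle Ap,x-p\rangle+\tfrac\zeta2\|x-p\|^2,\qquad K_p=\{\psi_p\le0\}=B(p-\kappa Ap,\kappa\|Ap\|).$$
Strong monotonicity gives
$$\psi_p(x)\le\langle Ax,x-p\rangle-\tfrac\zeta2\|x-p\|^2,\qquad\psi_p(0)\le-\tfrac\zeta2\|p\|^2.\tag{3.10}$$
If $p\in K$, the first inequality also holds with $Gx$ in place of $Ax$.

Suppose that $p\in K$, $\operatorname{dist}(x,K)\le2\sigma$, and that $(p,Ap)$ and $(x,Gx)$ are aligned. Since $\|Gx\|\lesssim\sigma^{-2}$, (3.3) gives
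$$\langle Ap,p-x\rangle\lesssim\sigma\qquad\text{or}\qquad\langle Gx,x-p\rangle\lesssim\sigma.\tag{3.11}$$
In either case,
$$\tfrac\zeta2\|x-p\|^2\le|\psi_p(x)|+O_\kappa(\sigma).\tag{3.12}$$
Thus a point $x$ of this kind can be near the boundary of $K_p$ only if it is near $p$.

To *probe* a scale, run Algorithm 3.1 with $K=B(0,1)$ and with $\ell=+$ exactly on $K$. The result is either a point of $Z\cap B(0,2)$, or a point $x$ with $1-\sigma^{10}\le\|x\|\le1$ and $(x,Ax)$ aligned. In the latter case, compute whether $x$ is positive. Put $P=8\kappa\lambda$ and $r_j=P^jr_0$.

**Lemma 3.7.** *Unless it produces an $\varepsilon$-solution, the probe at $r_0$ returns a positive point. No probe at a scale $r\ge2\kappa\lambda$ returns a positive point.*

*Proof.* At scale $r_0$, we have $\|M0\|=8\lambda$. By (3.6), $Z\cap B(0,2)$ is empty. The returned point has $\|Ax\|\le2\lambda$ and $m\ge8\lambda-1$. Hence $\beta>m/2$ and $h(x)>0$.

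At a scale $r\ge2\kappa\lambda$, both $\|M0\|$ and $\|x^\dagger\|$ are at most $1/\lambda$. Suppose that the returned point is positive. Then $m\le2$, $\|Ax\|\le4$ and $\|x-Jx\|\le5/\lambda$. Since $Jx$ is feasible, $\langle M(Jx),Jx-x^\dagger\rangle\ge0$. It follows that $\langle Mx,x\rangle\ge-22/\lambda$. By (3.9),
$$\zeta/2\le\langle Ax,x\rangle\le3\sigma+44/\lambda,$$
a contradiction. $\square$

Let $r_j$ be the first scale whose probe does not return a positive point. Then $1\le j=O(\log(\kappa/\varepsilon))$ and $r_j\lesssim1$. We work at this scale from now on.

Let $p_+$ be the positive point from the preceding probe. It remains aligned after rescaling, and $1/(2P)\le\|p_+\|\le1/P$. By (3.10), $K_{p_+}$ contains a ball about $0$ of radius $\gtrsim1$. Hence
$$\|x\|\gtrsim1\qquad\text{if }x=p_+\text{ or }x\notin K_{p_+}.\tag{3.13}$$

Call a ball $K$ *suitable* if its radius is $\lesssim1$ and it contains $B(0,\sigma^{1/4})\cup B(p_+,\sigma^{1/4})$. To *test* such a ball, run Algorithm 3.1 with
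$$\ell(x)=\begin{cases}+,&x\in K_{p_+},\\\text{the sign assigned to }x\text{ above},&x\in K\setminus K_{p_+},\\-,&x\notin K\cup K_{p_+}.\end{cases}$$

**Lemma 3.8.** *A test of a suitable ball gives one of the following:*

(a) *an $\varepsilon$-solution or a bracket;*

(b) *a point $z\in Z$ with $\operatorname{dist}(z,K)\le2\sigma$;*

(c) *a positive point $x\in K\setminus K_{p_+}$ within $\sigma^{10}$ of the boundary of $K$.*

*Proof.* The first condition in (3.8) follows from (3.13). For the second, let $x$ be in the domain of $\ell$ with $\operatorname{dist}(x,K)\ge\sigma/2$. Then
$$\langle\nabla\Phi(x),x-p_+\rangle\ge\sigma^{1/4}\|\nabla\Phi(x)\|\ge\tfrac12\sigma^{-7/4}.$$
Thus the second alternative in (3.11) fails for $p=p_+$. The first gives $\psi_{p_+}(x)\ge\frac\zeta2\sqrt\sigma-O_\kappa(\sigma)>0$, so $\ell(x)=-$.

Apply Lemma 3.5, and suppose that it returns $x,x'$. Then $x'\notin K_{p_+}$. If $x\in K_{p_+}$, then $|\psi_{p_+}(x')|\lesssim\sigma^{10}$, and (3.12) gives $\|x'-p_+\|\lesssim\sqrt\sigma$. Hence $x'\in K$, and $(p_+,x')$ is a bracket.

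If $x\notin K_{p_+}$, then $x\in K$ is positive. Either $x'\in K$ and $(x,x')$ is a bracket, or $x'\notin K$ and (c) holds. $\square$

**Lemma 3.9.** *If the last probe returned a negative point $p_-$, then $K_{p_-}$ is suitable. Its test gives an $\varepsilon$-solution, a bracket, or a point of $Z$ of norm $\lesssim1$.*

*Proof.* We have $\|Ap_+\|\le\zeta/4$ and $\|p_--p_+\|\ge1/2$. Strong monotonicity gives $\langle Ap_-,p_--p_+\rangle\ge\zeta/8$. Apply (3.11) in the unit ball, which contains both points. It gives $\langle Ap_+,p_+-p_-\rangle\lesssim\sigma$. By (3.10), both $\psi_{p_-}(p_+)$ and $\psi_{p_-}(0)$ are at most $-\zeta/10$. Hence $K_{p_-}$ is suitable.

In case (c) of Lemma 3.8, $|\psi_{p_-}(x)|\lesssim\sigma^{10}$. By (3.12), $(x,p_-)$ is then a bracket. $\square$

It remains to deal with points of $Z$. The next lemma shows that a single ball separates outcomes (b) and (c) with a margin.

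**Lemma 3.10.** *Suppose that $Z$ contains a point $z_0$ with $\|z_0\|\lesssim1$. There are a number $\Delta=\kappa^{-c}$, with $c$ an absolute constant independent of $c_0$, and a point $z^*$ with $\|z^*\|\lesssim1$, such that $\psi_{z^*}\ge0$ on $Z$. Moreover, $\psi_{z^*}\le-4\Delta$ at $0$, at $p_+$, and at every positive point outside $K_{p_+}$.*

*Proof.* Let $z^*$ be the point of $\mathrm{VI}(Z,A)$. Then $\|z^*-z_0\|\le\kappa\|Az_0\|$ and $\psi_{z^*}\ge0$ on $Z$. Let $x$ be $p_+$ or a positive point outside $K_{p_+}$. By (3.9) and the definition of $Z$,
$$\langle Ax,x-z^*\rangle\le2\sigma+3\sigma\|x-z^*\|.\tag{3.14}$$
By (3.6) and (3.13),
$$\|x-z^*\|\ge\|Mx\|-\|Mz^*\|\ge\|x\|/(2\kappa)-2\sqrt\sigma\gtrsim1.$$
Now (3.10) gives $-\psi_{z^*}(x)\gtrsim1$.

Finally, (3.14) with $x=p_+$ gives $\zeta\|p_+\|^2\le\|Ap_+\|\|z^*\|+O_\kappa(\sigma)$. Hence $\|z^*\|\gtrsim1$, and (3.10) gives $-\psi_{z^*}(0)\gtrsim1$. $\square$

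For $\xi=(g,b)\in\mathcal H\times\mathbb R$, write $\psi^\xi(y)=\frac\zeta2\|y\|^2+\langle g,y\rangle+b$. We search for a separating ball by perceptron updates [16].

---

**Algorithm 3.2**

**Initialization:** Given $\kappa$ and $\varepsilon$, perform the reduction to (3.1). Stop whenever an $\varepsilon$-solution is found. Whenever a bracket is found, finish by Lemma 3.6.

*Step 1.* Probe $r_0,r_1,\dots$ until the result is not a positive point. Work at the last scale, and define $p_+$ as above.

*Step 2.* If the last probe returned a negative point $p_-$, test $K_{p_-}$. Set $\xi=0$.

*Step 3.* If $\psi^\xi(y)>-3\Delta$ for some $y\in\{0,p_+\}$, keep this $y$ and put $s=1$. Otherwise test $K=\{\psi^\xi\le-2\Delta\}$. Let $y$ be the returned point, and put $s=-1$ in case (b) and $s=1$ in case (c).

*Step 4.* Replace $\xi$ by $\xi-s\Delta\,(y,1)/(1+\|y\|^2)$, and go to Step 3.

---

**Theorem 3.1.** *Assume (C1)–(C3), and let $0<\varepsilon\le1/2$. In exact real arithmetic, Algorithm 3.2 returns an $\varepsilon$-solution after at most*
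$$c\,\kappa\log^2(1/\varepsilon)+\kappa^c\log(1/\varepsilon)$$
*evaluations of $M$ and $F$, where $c$ is an absolute constant. The number of projections onto $C$ and of vector operations is larger by a factor of at most $O(\log(\kappa/\varepsilon))$.*

*Proof.* If Step 3 is reached, then the last probe or Lemma 3.9 has supplied a point of $Z$ of norm $\lesssim1$. Thus Lemma 3.10 applies. Write $\psi_{z^*}=\psi^{\xi^*}$, so that $\|\xi^*\|\lesssim1$.

Assume inductively that $\|\xi-\xi^*\|\le\|\xi^*\|$. A ball tested in Step 3 then has radius $\lesssim1$. It is suitable, because $\psi^\xi\le-3\Delta$ at $0$ and $p_+$. There are three possibilities for the point $y$.

* If $y\in\{0,p_+\}$ is kept, then $\psi^\xi(y)>-3\Delta$ and $\psi^{\xi^*}(y)\le-4\Delta$.
* In case (b), $\psi^\xi(y)\le-2\Delta+O_\kappa(\sigma)\le-\Delta$ and $\psi^{\xi^*}(y)\ge0$.
* In case (c), $\psi^\xi(y)\ge-3\Delta$ and $\psi^{\xi^*}(y)\le-4\Delta$.

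In each case, $s\langle\xi-\xi^*,(y,1)\rangle\ge\Delta$ and $\|y\|\lesssim1$. Step 4 therefore decreases $\|\xi-\xi^*\|^2$ by at least $\Delta^2/(1+\|y\|^2)\gtrsim1$. This proves the induction and shows that the algorithm stops after $\kappa^{O(1)}$ tests.

There are $O(\log(\kappa/\varepsilon))$ probes. Each uses $\kappa^{O(1)}$ evaluations and at most one sign computation. The tests together use $\kappa^{O(1)}$ evaluations and sign computations. A sign costs $O(\kappa\log(\kappa/\varepsilon))$ evaluations, and Lemma 3.6 is used at most once. Adding these costs proves the bound. The extra factor for projections comes from the scalar equation in Lemma 3.1. $\square$

### 3.5. A matching lower bound

An algorithm may now know $C$ completely and perform arbitrary computations. A query at any $x\in\mathcal H$ returns both $Mx$ and $Fx$.

The proof uses the resisting-oracle technique for linear equations [17]. Making each comparison of a binary search expensive is also the idea behind the lower bound for Tarski fixed points in [18].

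**Theorem 3.2.** *There are absolute constants $\kappa_0,c'>0$ with the following property. Let $\kappa\ge\kappa_0$ and $0<\varepsilon\le\kappa^{-6}$, and let the dimension of $\mathcal H$ be sufficiently large in terms of $\kappa$ and $\varepsilon$. Every deterministic algorithm that finds an $\varepsilon$-solution for all problems satisfying (C1)–(C3) makes at least $c'\kappa\log^2(1/\varepsilon)$ queries on some such problem. This holds even when $M$ is a positive function times a fixed vector.*

*Proof.* We first construct operators whose Lipschitz constants are absolute, and normalize at the end. In this proof, let $0<\zeta\le1$ and $0<\epsilon<\zeta^6/448^2$ be parameters. Put
$$n=\lceil\epsilon^{-1/4}\rceil,\qquad\rho=\frac\zeta{28n},\qquad b=\frac{\zeta\rho}4,\qquad l=\Big\lfloor\frac{\log(1/\epsilon)}{4\zeta}\Big\rfloor,\qquad\bar k=\Big\lfloor\frac{(l+1)\log_2n}2\Big\rfloor.$$
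Write $\mathcal H=\mathbb R\times\mathcal H'$, where $\dim\mathcal H'\ge(n+1)\bar k$, and let $C=[-\frac12,\frac12]\times B(0,\frac12)$.

*The instances.* Divide $[-\frac12,\frac12]$ into closed cells $I_1,\dots,I_n$ of equal length, and put $\phi_j(t)=[1-2n\operatorname{dist}(t,I_j)]_+$. At most two of these functions are positive at any $t$.

Take orthonormal vectors $e_{j,i}\in\mathcal H'$ for $1\le j\le n$ and $1\le i\le\bar k$, and put $e_{j,0}=e_{j,\bar k+1}=0$. Define $W_je_{j,i}=e_{j,i+1}-e_{j,i-1}$, and let $W_j$ vanish on the orthogonal complement of the $j$th block. Each $W_j$ is skew and has norm at most $2$. With $\chi(s)=\min\{1,[3-s/\rho]_+\}$, put
$$V(t,y)=\zeta y+12\big(P_{B(0,3\rho)}y-P_{B(0,\rho)}y\big)+\sum_j\phi_j(t)\big(\chi(\|y\|)W_jy-be_{j,1}\big).$$

The second term is the gradient of a convex radial function, and its derivative is at least $6I$ on $2\rho<\|y\|<3\rho$. The symmetric part of the $y$-derivative of the third term has norm at most $6$ on this annulus and vanishes outside its closure. Integration along segments shows that $V$ is $\zeta$-strongly monotone in $y$. It is $O(1)$-Lipschitz in $y$, and its Lipschitz constant in $t$ is at most $4n(6\rho+b)\le\zeta$.

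Let $t^*$ be the midpoint of a cell. Let $\mu(t,y)$ be the point nearest to $t-t^*$ in $[-s,s]$, where $s=[2\epsilon-\|V(t,y)\|]_+$. Define
$$F(t,y)=(t-1,V(t,y)),\qquad M(t,y)=\big(\max\{1-t+\mu(t,y),\tfrac14\},0\big).$$
Then $F$ is $\zeta/2$-strongly monotone and $M$ is pseudomonotone. Their Lipschitz constants and their norms at $0$ are bounded by an absolute constant $L_0\ge6$.

On $C$, we have $M+F=(\mu,V)$. For $\|y\|\ge\rho$,
$$\langle V(t,y),y\rangle\ge(\zeta\rho-2b)\|y\|=2b\|y\|.\tag{3.15}$$
Also $t\mu\ge0$ when $t=\pm\frac12$. Hence $(\mu,V)$ has nonnegative inner product with every normal vector of $C$ at $(t,y)$, and
$$\operatorname{res}(t,y)\ge(|\mu|+\|V\|)/\sqrt2.\tag{3.16}$$

*The cost of one comparison.* Suppose that $t\in I_j$ and that $y\perp e_{j,i}$ for all $i\ge k$, where $1\le k\le l$. We claim that $\|V(t,y)\|>2\epsilon$.

Define $v_0=0$, $v_1=1$ and $v_{i+1}=v_{i-1}-\zeta v_i$. Put $v=\sum_{i=1}^kv_ie_{j,i}$. Then $|v_i|\le(1+\zeta)^{i-1}$, so $\|v\|\le\exp(\zeta k)/\zeta$. The recurrence gives $\langle v,(\zeta I+W_j)y\rangle=0$. If $\|y\|\le\rho$, it follows that $\langle v,V\rangle=-b$. Therefore
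$$\|V\|\ge b\zeta\exp(-\zeta l)\ge\zeta^3\sqrt\epsilon/224>2\epsilon.$$
If $\|y\|>\rho$, (3.15) gives the same bound. This proves the claim.

*The adversary.* Count the output as a final query, and suppose that there are at most $\bar k$ queries. At a query $(t,y)$, choose the next vector $e_{j,k}$ for each $j$ with $\phi_j(t)>0$. Choose it orthogonal to all earlier vectors and to the $\mathcal H'$-components of all queries so far, including $y$. At the end, choose the remaining vectors in the same way. Since $y\perp e_{j,i}$ for $i\ge k$, the value $V(t,y)$ depends only on vectors already chosen.

Call a cell *opened* once $l+1$ vectors of its block have been chosen. Maintain an interval of candidate cells for $t^*$, initially all cells. When a candidate is opened, remove it and keep the larger of the two remaining sides. This reduces the number of candidates plus one by a factor of at most two. At most $2\bar k/(l+1)\le\log_2n$ cells are opened, so a candidate survives. Let $t^*$ be its midpoint.

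If a queried $t$ lies in an unopened cell, the claim gives $\mu=0$. Otherwise $t$ is on a known side of all candidates, and $|t-t^*|\ge1/(2n)\ge2\epsilon$. Then $\mu=\pm[2\epsilon-\|V\|]_+$ with a known sign. Thus all answers can be given consistently with the final instance. At every query, $|\mu|+\|V\|\ge2\epsilon$. By (3.16), the output is not an $\epsilon$-solution.

Finally, divide both operators by $L_0$, and take $\kappa_0=2L_0$, $\zeta=2L_0/\kappa$ and $\epsilon=L_0\varepsilon$. The restriction on $\epsilon$ follows from $\varepsilon\le\kappa^{-6}$. Conditions (C2) and (C3) hold by construction, and (C1) follows from Lemma 2.1. Since $\bar k\ge\lfloor\log^2(1/\epsilon)/(32\zeta)\rfloor$, the theorem follows. $\square$

**Remark 3.2.** The hard instances can be taken finite dimensional. The lower bound therefore remains valid under the sequential weak continuity assumed in [1].

## 4. APPLICATIONS

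### 4.1. Proximal steps of arbitrary length

Let $M$ be pseudomonotone and $L_M$-Lipschitz on $\mathcal H$, with $\mathrm{VI}(C,M)\neq\emptyset$. A proximal step of length $t>0$ from $a$ asks for a solution of
$$0\in Mx+(x-a)/t+N_C(x).$$
Strong monotonicity is guaranteed only when $tL_M<1$. Theorem 3.1 applies for every $t$, with $\kappa=\max\{2,tL_M\}$. Such a step can therefore be computed to normalized residual $\varepsilon$ with a number of evaluations polynomial in $tL_M$ and $\log(1/\varepsilon)$, in any dimension.

### 4.2. The bilevel problem

For completeness, we show that the computed points recover the solution of (BVIP). Convergence results of this type under weak continuity hypotheses appear in [6, 7]. We use the assumptions of Sect. 1.

**Proposition 4.1.** *Let $\alpha_k>0$ tend to zero. Suppose that $x_k\in C$ and $e_k\in Mx_k+\alpha_kFx_k+N_C(x_k)$ satisfy $\|e_k\|/\alpha_k\to0$. Then $x_k$ converges strongly to the solution $x^*$ of (BVIP).*

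*Proof.* Put $w_k=e_k/\alpha_k-Fx_k$, so that $\alpha_kw_k\in Mx_k+N_C(x_k)$. Pseudomonotonicity gives
$$\langle w_k,x^*-x_k\rangle\le0,\qquad\min\{\langle w_k,x_l-x_k\rangle,\langle w_l,x_k-x_l\rangle\}\le0.$$
The first inequality and strong monotonicity show that $\{x_k\}$ is bounded.

From any subsequence, extract a further one along which $x_k\rightharpoonup z$, $w_k\rightharpoonup w$ and $\langle w_k,x_k-z\rangle\to b$. Letting $l\to\infty$ and then $k\to\infty$ in the second inequality gives $b\ge0$. Thus $\limsup\langle Fx_k,x_k-z\rangle\le0$, and strong monotonicity gives $x_k\to z$. By continuity, $z\in\mathrm{VI}(C,M)$ and $\langle Fz,z-x^*\rangle\le0$. Since $\langle Fx^*,z-x^*\rangle\ge0$, we obtain $z=x^*$. $\square$

## 5. CONCLUSIONS

We studied variational inequalities for the sum of a Lipschitz pseudomonotone operator and a Lipschitz strongly monotone operator. Under (C1)–(C3), for $\kappa\ge\kappa_0$ and $\log(1/\varepsilon)\ge\kappa^c$, their dimension-free deterministic complexity is $\Theta(\kappa\log^2(1/\varepsilon))$. In this range, weakening monotonicity to pseudomonotonicity costs exactly one logarithmic factor. The bounds concern the residual of (RVIP), and no rate is claimed for the distance to the solution of (BVIP). The optimal dependence on $\kappa$ at moderate accuracy is not determined here.
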